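# Short proofs for dynamic-programming updates in partially observable Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Littman, Cassandra, and Kaelbling showed that their witness algorithm performs an exact dynamic-programming update of a partially observable Markov decision process in time polynomial in the input size and the total size of the minimal per-action value functions. We derive this theorem from one perturbation lemma and one linear identity. We also reprove their companion theorem, that updates with a small final output can be computed in randomized polynomial time exactly when $\mathcal{RP}=\mathcal{NP}$. For this we use a smaller reduction, in which states are literals and correctness comes down to set inclusion. Apart from the NP-completeness of satisfiability, the only result assumed is that linear programs can be solved in polynomial time.

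## 1 Introduction

In a partially observable Markov decision process (POMDP), an agent controls a system whose state it cannot see. Exact solution methods store a value function as the maximum of finitely many linear functions, and repeatedly update it to account for one more decision. An update has exponentially many candidate linear functions, of which only a few may be needed.

The main theorem of Littman, Cassandra, and Kaelbling [10, Theorem 8] says that their witness algorithm finds the needed ones in polynomial time, provided that each action, taken alone, needs only polynomially many. A second theorem [10, Theorem 4] shows that a bound on the final output is not enough unless $\mathcal{RP}=\mathcal{NP}$.

This paper gives shorter proofs of both. The whole proof of the main theorem consists of Lemma 1 and Section 4. The second theorem is stated in Section 3 and proved in the appendix. Section 5 compares these proofs with earlier ones.

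## 2 Problem Formulation

We use the model of [10]. A POMDP has finite, non-empty sets $S=\{1,\dots,|S|\}$ of states, $Z$ of observations, and $A$ of actions. When action $a$ is taken in state $i$, the agent earns $r(a)[i]$, and with probability $P(z,a)[i,j]$ it observes $z$ and the state becomes $j$. The discount factor is $\beta\in[0,1]$. An *information state* is a probability vector on $S$, and $X$ is the set of information states.

A finite set $F$ of $|S|$-vectors *represents* the function
$$v_F(x)=\max_{\gamma\in F}x\cdot\gamma\qquad(x\in X),$$
with $v_\emptyset=-\infty$. For non-empty $\Gamma$, the *update* of $v=v_\Gamma$ is $Hv=\max_a H^av$, where
$$[H^av](x)=x\cdot r(a)+\beta\sum_{z}\max_{\gamma\in\Gamma}x\cdot P(z,a)\gamma .$$

A *table* is a map $g:Z\to\Gamma$. Put
$$\alpha^a(g)=r(a)+\beta\sum_z P(z,a)g(z),\qquad G^a=\{\alpha^a(g): g\text{ a table}\},\qquad G=\bigcup_aG^a .$$
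The entries of a table can be chosen independently, so $G^a$ represents $H^av$ and $G$ represents $Hv$, as Smallwood and Sondik [13] observed. Let $\Gamma^a\subseteq G^a$ and $\Gamma'\subseteq G$ be the smallest subsets that represent these functions. Lemma 1 will show that they are unique.

**Problem Statement** *From a POMDP and a set $\Gamma$, written with rational numbers in $N$ bits, compute $\Gamma'$.*

We break ties lexicographically, as in [10]. For $x\in X$, define the linear map
$$\operatorname{key}_x(\gamma)=\bigl(x\cdot\gamma,\ \gamma[1],\dots,\gamma[|S|]\bigr),$$
and let $\operatorname{best}_x(F)$ be the member of $F$ with the lexicographically largest key. It is unique because distinct vectors have distinct keys. The next proof uses the perturbation device of the simplex method [4, 6].

**Lemma 1** *Let $F$ be finite and non-empty, and let $U\subseteq F$. Then $v_U=v_F$ if and only if $U$ contains $\operatorname{best}_x(F)$ for every $x\in X$.*

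**Proof:** The condition is sufficient because $x\cdot\operatorname{best}_x(F)=v_F(x)$.

For necessity, let $\gamma^*=\operatorname{best}_x(F)$ and $y=x+(\varepsilon,\varepsilon^2,\dots,\varepsilon^{|S|})$. For each other $\gamma\in F$, the quantity $y\cdot(\gamma^*-\gamma)$ is a polynomial in $\varepsilon$ whose coefficients, from the constant term up, are the entries of $\operatorname{key}_x(\gamma^*)-\operatorname{key}_x(\gamma)$. The first non-zero coefficient is positive, so these finitely many polynomials are all positive for small $\varepsilon>0$. Rescaling $y$ gives an information state at which $\gamma^*$ alone attains $v_F$. Hence $v_U=v_F$ forces $\gamma^*\in U$. □

In particular,
$$\Gamma^a=\{\operatorname{best}_x(G^a):x\in X\},\qquad \Gamma'=\{\operatorname{best}_x(G):x\in X\}.\tag{1}$$

Call $x\in X$ a *witness for $\gamma$ against $U$* if $x\cdot\gamma>v_U(x)$. The subroutine `witness`$(\gamma,U)$ returns such an $x$, or `false` if there is none. If $U$ is empty, it returns a corner of $X$. Otherwise it solves the linear program
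$$\text{maximize } d\quad\text{subject to}\quad x\in X,\qquad x\cdot(\gamma-u)\ge d\ \text{ for all }u\in U,$$
and returns an optimal $x$ if the optimum is positive. The program is feasible and bounded, and an exact optimal solution of such a program can be found in time polynomial in its bit length [12].

## 3 Computational Complexity

This section explains why the running time in the main theorem is measured against $\sum_a|\Gamma^a|$. The first obstacle to a fast algorithm is the length of the answer.

**Theorem 1** ([10, Theorem 3]) *For each $n\ge1$, some instance with $2n$ states, $n$ observations, one action, and $|\Gamma|=2$ has $|\Gamma'|=2^n$.*

A family of instances is *polynomially output bounded* if $|\Gamma'|$ is at most a fixed polynomial in $N$ throughout the family. A randomized algorithm *solves* a family if it returns $\Gamma'$ with probability at least $2/3$ on each member.

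**Theorem 2** ([10, Theorem 4]) *Every polynomially output-bounded family can be solved in randomized polynomial time if and only if $\mathcal{RP}=\mathcal{NP}$.*

The statement in [10] speaks of an efficient algorithm. The algorithm constructed there is randomized, and we have made this explicit. Appendix A proves both theorems with a single construction.

A family is *polynomially action-output bounded* if $\sum_a|\Gamma^a|$ is at most a fixed polynomial in $N$. Monahan's algorithm [11] lists all of $G$, and Cheng's algorithms [5] list the vertices of the regions on which $Hv$ is linear. Both approaches can take exponential time even on these families [10]. We now show that the witness algorithm takes polynomial time on them.

## 4 The Witness Algorithm

Two tables are *neighbors* if they differ at exactly one observation, so every table has $|Z|(|\Gamma|-1)$ neighbors. Table 1 gives the algorithm of [10].

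```
H(Γ):
    F := union of Hᵃ(Γ) over a ∈ A
    return { γ ∈ F : witness(γ, F − {γ}) ≠ false }

Hᵃ(Γ):
    U := ∅;  unchecked := { an arbitrary table }
    while unchecked ≠ ∅:
        pick any h ∈ unchecked
        x := witness(αᵃ(h), U)
        if x = false:
            remove h from unchecked
        else:
            for each z ∈ Z:
                g(z) := a γ ∈ Γ with the largest keyₓ(P(z,a)γ)
            accept g: add αᵃ(g) to U and all neighbors of g to unchecked
    return U
```

Table 1: The witness algorithm. Keys are compared lexicographically.

The test in the loop compares $\alpha^a(h)$ with every member of $U$. The pseudocode printed in [10] leaves the tested vector itself out of this comparison. Read literally, it would never remove a table whose vector is already in $U$. We have corrected this and made no other change to the algorithm.

**Theorem 3** ([10, Theorem 8]) *On every instance, the witness algorithm returns $\Gamma'$ in time polynomial in $N$ and $\sum_a|\Gamma^a|$. Its running time is therefore polynomial in $N$ on every polynomially action-output-bounded family.*

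**Proof:** Fix an action $a$ and write $\alpha$ for $\alpha^a$. By linearity,
$$\operatorname{key}_x(\alpha(g))=\operatorname{key}_x(r(a))+\sum_z\beta\operatorname{key}_x\bigl(P(z,a)g(z)\bigr),\tag{2}$$
where each term of the sum depends on a different entry of $g$.

*Each acceptance adds a new member of $\Gamma^a$.* The accepted table $g$ maximizes every term of (2), and lexicographic inequalities can be added. Thus $\alpha(g)=\operatorname{best}_x(G^a)$, which lies in $\Gamma^a$ by (1). It is new because $x\cdot\alpha(g)\ge x\cdot\alpha(h)>v_U(x)$.

It follows that there are at most $|\Gamma^a|$ acceptances, and so at most $1+|Z|(|\Gamma|-1)|\Gamma^a|$ insertions into `unchecked`. Every pass either accepts or removes a table, so the loop ends within
$$1+|Z|(|\Gamma|-1)|\Gamma^a|+|\Gamma^a|\tag{3}$$
passes.

*When the loop ends, $U=\Gamma^a$.* The first pass accepts a table, so $U\neq\emptyset$. Given $x\in X$, take an accepted $g$ with $x\cdot\alpha(g)=v_U(x)$. Each neighbor $h$ of $g$ entered `unchecked` and was later removed for lack of a witness. Since $U$ only grows,
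$$x\cdot\alpha(h)\le v_U(x)=x\cdot\alpha(g).$$
Thus no term in the first coordinate of (2) can be increased by changing its entry of $g$. All the terms are then at their maxima, so $v_U(x)=x\cdot\alpha(g)=v_{G^a}(x)$. As $x$ was arbitrary, Lemma 1 gives $U\supseteq\Gamma^a$.

*The final step returns $\Gamma'$.* The set $F=\bigcup_a\Gamma^a\subseteq G$ represents $Hv$. By Lemma 1, it contains $\Gamma'$, and a vector $\gamma\in F$ lies in $\Gamma'$ exactly when $v_{F-\{\gamma\}}\ne v_F$. This is the condition that the algorithm tests.

Finally, every vector $\alpha^a(g)$ is computed directly from the input, so its bit length is polynomial in $N$. Each pass counted in (3), and each of the $|F|$ final tests, takes polynomially much arithmetic and at most one linear program built from at most $1+\sum_a|\Gamma^a|$ such vectors. This gives the time bound. □

## 5 Comparison with Earlier Proofs

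Table 2 shows what replaces each auxiliary result of [10].

| Task | In [10] | Here |
|---|---|---|
| Identify the minimal representation | Lemmas 1 and 2 and Theorem 2: step-size estimates, an induction over the corners of $X$, and regions of strict dominance | Lemma 1: the sign of a polynomial near zero |
| Analyze the loop | Theorems 6 and 7 | Identity (2), used twice |
| Build hard instances | Theorem 9 and Lemmas 3 and 4: a general embedding and two constructions, one with a weighted averaging argument | Lemma 2: one construction, checked by set inclusion |

Table 2: The two sets of proofs.

The algorithm, its tie-breaking rule, the count (3), and the idea of changing one entry of a table all belong to Littman, Cassandra, and Kaelbling. The second step of our proof is a direct form of their witness theorem, which also appears in [8]. Growing $U$ by adding the best vector at a witness is Lark's idea [15]. The fact behind Lemma 1, that lexicographic optima are extreme, is folklore in multi-objective optimization; Bachtler [2] proves a version by induction on the coordinates.

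The saving in Theorem 3 comes from using (1) as the description of the minimal set. It describes that set as exactly the vectors that the tie-breaking rule can produce. One lemma then supplies uniqueness, the bound on acceptances, the stopping condition, and the final pruning.

Incremental pruning [17, 3] is a different algorithm with the same polynomial guarantee, and Fukuda [7] solves the related problem of listing the vertices of a Minkowski sum of polytopes. Neither result bounds the running time of the witness algorithm. The short accounts of incremental pruning in [3, 16] also cite [10] for the characterization of minimal representations, so they rest on the results in the first row of Table 2. The proof above includes that part.

Our reduction is close in spirit to one of Lawler, Lenstra, and Rinnooy Kan [9] for listing the maximal sets of an independence system. There too, the output consists of a few known sets together with the satisfying assignments of a formula.

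## 6 Conclusions

The witness algorithm is efficient for two reasons. Lexicographic maximization is ordinary maximization at a nearby information state, so the algorithm adds only vectors that are needed. The value of a table is a sum of independent terms, so checking neighbors misses nothing. The second property holds one action at a time. Once actions are combined, each can eliminate the assignments that violate one clause of a formula, and finding the remaining vectors amounts to solving the formula.

## A Appendix

### A.1 The POMDP of a formula

Let $\varphi$ be a formula in conjunctive normal form with $n\ge1$ variables and $m\ge0$ clauses. Regard a clause $c$ as a set of literals, and an assignment $T$ as the set of the $n$ literals that it makes true. Then $T$ satisfies $\varphi$ exactly when it meets every clause. Write $\mathbf 1_L$ for the indicator vector of a set $L$ of literals.

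Let $S$ be the set of $2n$ literals, let $Z$ be the set of variables, and let $\beta=1$. The set $\Gamma$ has two members: the indicator of the positive literals and the indicator of the negative literals. There are $m+1$ actions.

- Action $a_0$ has reward zero, leaves the state unchanged, and reveals its variable. The vector $P(z,a_0)g(z)$ is the indicator of either $z$ or $\neg z$, according to the choice of $g(z)$. Hence $G^{a_0}=\{\mathbf 1_T:T\text{ an assignment}\}$.
- For each clause $c$, action $a_c$ has reward $-\mathbf 1_c$ and always leads to one fixed state and one fixed observation. The two members of $\Gamma$ have values $1$ and $0$ at that state. Hence $G^{a_c}=\{\mathbf 1_{S-c},\,-\mathbf 1_c\}$.

**Lemma 2** *Let $Y=\{\mathbf 1_T:T\text{ satisfies }\varphi\}$. Then*
$$Y\ \subseteq\ \Gamma'\ \subseteq\ Y\cup\{\mathbf 1_{S-c}:c\text{ a clause}\}.$$

**Proof:** If $T$ violates $c$, then $T\subseteq S-c$, so $\mathbf 1_T\le\mathbf 1_{S-c}$ in every coordinate. Also $-\mathbf 1_c\le\mathbf 1_{S-c}$. The set on the right is therefore a subset of $G$ that represents $Hv$, and it contains $\Gamma'$ by Lemma 1.

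If $T$ satisfies $\varphi$, then $T$ is contained in no other assignment and in no set $S-c$. At the uniform distribution $x$ on $T$, the vector $\mathbf 1_T$ has value $1$ and every other member of $G$ has a smaller value. Thus $\mathbf 1_T=\operatorname{best}_x(G)\in\Gamma'$. □

Theorem 1 is the case $m=0$.

### A.2 Proof of Theorem 2

*Only if.* Suppose a randomized polynomial-time algorithm solves the family of instances with $|\Gamma'|\le|A|$. Given a formula, run the algorithm on its POMDP, cutting it off at its time bound. Accept if the output contains the indicator of a satisfying assignment. This test never accepts an unsatisfiable formula. If the formula has exactly one satisfying assignment, Lemma 2 puts its indicator in $\Gamma'$ and gives $|\Gamma'|\le m+1=|A|$. The test then accepts with probability at least $2/3$.

As in [10], the isolation theorem of Valiant and Vazirani [14] now yields $\mathcal{RP}=\mathcal{NP}$. We include its standard proof [1]. Given $\varphi$, choose $k$ uniformly from $\{2,\dots,n+1\}$ and impose $k$ independent, uniformly random affine equations modulo 2 on the variables. Express the equations by polynomially many clauses, with a new variable for each partial sum. The old variables determine the new ones, so each surviving solution extends uniquely. An unsatisfiable formula stays unsatisfiable.

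Suppose $\varphi$ has $t\ge1$ solutions. With probability at least $1/n$, the number $q=t2^{-k}$ lies in $[1/4,1/2]$. For such a $k$, each solution survives with probability $2^{-k}$, and each pair of distinct solutions with probability $2^{-2k}$. Exactly one therefore survives with probability at least
$$t\bigl(2^{-k}-(t-1)2^{-2k}\bigr)\ge q(1-q)\ge 3/16 .$$
So the test accepts the new formula with probability at least $\frac1n\cdot\frac3{16}\cdot\frac23=\frac1{8n}$. Making $8n$ independent trials puts satisfiability in $\mathcal{RP}$.

*If.* Assume $\mathcal{RP}=\mathcal{NP}$. Following [10], we grow a set $U\subseteq\Gamma'$, starting from $\emptyset$. Call a pair $(a,g)$ *improving* if $\alpha^a(g)$ has a witness against $U$. One call to `witness` checks this, so the question whether some improving pair has an encoding with a given prefix is in $\mathcal{NP}=\mathcal{RP}$. We can therefore search for an improving pair bit by bit and verify the result. By repeating each query, we make the probability of missing an existing pair at most $\delta=1/(3|A||\Gamma|^{|Z|})$. Since $\log(1/\delta)$ is polynomial in $N$, the search takes time polynomial in $N$ and $|U|$.

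Whenever the search finds a pair, take a witness $x$ for it and add $\operatorname{best}_x(G)$ to $U$. This vector is obtained by computing each $\operatorname{best}_x(G^a)$ from (2) and keeping the one with the largest key. It lies in $\Gamma'$ by (1), and it is new because its value at $x$ exceeds $v_U(x)$. When the search finds no pair, return $U$.

There are at most $|\Gamma'|$ additions, so the running time is polynomial in $N$ and $|\Gamma'|$ on every instance. If no improving pair exists, then $v_U=v_G$, and $U=\Gamma'$ by Lemma 1. At most $|\Gamma'|$ searches are made while $U\ne\Gamma'$, so the probability of stopping early is at most $|\Gamma'|\delta\le1/3$. □
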